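\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\M}{\mathcal M}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bmu}{\boldsymbol\mu}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\est}{\widehat{\boldsymbol\theta}}
\newcommand{\bx}{\boldsymbol x}
\newcommand{\bv}{\boldsymbol v}
\newcommand{\bz}{\boldsymbol z}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bS}{\boldsymbol S}
\newcommand{\qedsymb}{\hfill\ensuremath{\blacksquare}}
\theoremstyle{plain}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Asm}{Assumption}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}
\newtheorem{Exa}{Example}
\allowdisplaybreaks

\title{Social Learning without Consensus:\\ Arithmetic Averaging in Community Structured Graphs}
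\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the communities of a network observe different true states, traditional social learning is expected to impose one hypothesis on all of them, and a tuned step-size has been proposed as the remedy. In this work, we show that the traditional strategy with arithmetic averaging behaves differently. On a symmetric stochastic block model with a common likelihood model, each of the two communities learns its own truth, with an error probability that is exponentially small in the average degree, uniformly in time and in the network size. This holds for every pair of likelihoods and every level of homophily, including cases where adaptive social learning fails for all step-sizes. Arithmetic averaging is the only quasi-arithmetic pooling rule with this property. We also find the exact learning threshold for asymmetric communities, and a guarantee for any number of hypotheses.
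\end{abstract}

\begin{IEEEkeywords}
Social learning, arithmetic averaging, stochastic block model, personalized learning, Le Cam divergence.
\end{IEEEkeywords}

\section{Introduction and Related Work}

In social learning, a group of agents tries to identify a hypothesis from streams of private observations. Each agent alternates between a Bayesian update of its belief and a pooling of the updated beliefs of its neighbors. The pooling is arithmetic in~\cite{jadbabaie,zhao} and geometric in~\cite{nedic,lalitha}. When one hypothesis generates all the data, the two choices lead to the same limit, and geometric pooling reaches it faster~\cite{kayaalp}.

Shumovskaia, Kayaalp, and Sayed~\cite{source} give each community of a Stochastic Block Model (SBM) its own true hypothesis. By a theorem of~\cite{nedic}, geometric pooling then drives the network to a common verdict. They therefore turn to adaptive social learning (ASL)~\cite{asl}, which discounts the past through a step-size $\delta\in(0,1)$. For two large communities of equal size, with connection probability $p$ inside and $q<p$ across, they show that the expected log-belief ratios have the correct signs when
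\begin{align}\label{eq:asl}
\delta>\max\left\{\frac{d_1-d_0}{d_0},\frac{d_0-d_1}{d_1}\right\}\frac{q}{p-q},
\end{align}
where $d_j$ is the Kullback--Leibler (KL) divergence between the true and the false likelihood in community $j$. The step-size must thus be tuned to the graph and to the data. No admissible value exists once $\max\{d_0/d_1,d_1/d_0\}\ge p/q$.

This work asks what the arithmetic rule does on the same graphs. In~\cite{source} it is listed among the strategies that force agreement, but the theorem invoked there covers only geometric pooling. We show that the assertion fails for the diffusion strategy of~\cite{zhao}. On average, Bayes' rule moves a belief a certain fraction of the way toward the truth of the observer. Under arithmetic pooling this fraction acts as a step-size, and its dependence on the current belief compensates for any imbalance between $d_0$ and $d_1$ within a common likelihood model.

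Other treatments of heterogeneous data adapt the combination weights so as to separate agents with different truths~\cite{ntemos}, or keep geometric pooling and obtain consensus~\cite{farres}. Closest to our concentration results is the work~\cite{andreou}, which proves a uniform-in-time mean-field approximation for opinion dynamics on directed SBMs with diverging degrees. That recursion is linear and, like ASL, has a contraction factor built in. Ours is nonlinear, has no discounting, and has absorbing consensus states. Our bounds also cover bounded degrees.

Several ingredients have antecedents in other fields. Averaging posteriors over a population is the EM iteration for mixture weights~\cite{em}. Our recursion also has the form of a haploid migration--selection model with random fitnesses. It is classical that spatial heterogeneity can maintain polymorphism in such models, and that the polymorphic equilibrium can be unique~\cite{karlin,burger}; see~\cite{evans} for random environments. The question here is on which side of $1/2$ each community settles, and the answer depends on the fitnesses being likelihood ratios. In the proofs, we borrow the standard comparison argument for monotone concave maps~\cite{krasnoselskii} and the core construction of Alon and Kahale~\cite{alon}.

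Our contributions are the following.
\begin{enumerate}
\item Section~\ref{sec:truth} treats networks in which every agent listens to both communities and spreads its trust over many neighbors. The beliefs concentrate around a unique interior equilibrium, uniformly in time.
\item Section~\ref{sec:sbm} treats the SBM. Symmetric communities learn their own truths for all $p>q$ and all common likelihood models. For asymmetric communities we obtain the threshold in closed form. We also cover more than two communities and hypotheses, a case that is only simulated in~\cite{source}.
\item Section~\ref{sec:unique} shows that every other quasi-arithmetic pooling rule fails on some symmetric SBM, and that there is a symmetric SBM on which ASL fails for all step-sizes.
\end{enumerate}

\section{Social Learning Model}\label{sec:model}

Let $\mathcal N$ be a set of $N$ agents and $\Theta$ a finite set of hypotheses. Agent $k$ gives weight $a_{\ell k}\ge0$ to agent $\ell$, with $\sum_\ell a_{\ell k}=1$. At time $i\ge1$ it observes $\bzeta_{k,i}\sim L_k(\cdot|\theta_k^\star)$, where $\theta_k^\star$ is its own truth. It then forms its public and private beliefs by the rule of~\cite{zhao}:
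\begin{align}
\bpsi_{k,i}(\theta)&=\frac{L_k(\bzeta_{k,i}|\theta)\bmu_{k,i-1}(\theta)}{\sum_{\theta'}L_k(\bzeta_{k,i}|\theta')\bmu_{k,i-1}(\theta')},\label{eq:bayes}\\
\bmu_{k,i}(\theta)&=\sum_{\ell\in\mathcal N}a_{\ell k}\bpsi_{\ell,i}(\theta).\label{eq:pool}
\end{align}
As in~\cite{source}, its decision is $\est_{k,i}\triangleq\arg\max_\theta\bmu_{k,i}(\theta)$. The initial beliefs are deterministic and positive, and we set
\begin{align}
\Lambda\triangleq\max_{k,\theta}\log\frac1{\mu_{k,0}(\theta)}\ge\log2.
\end{align}

\begin{Asm}[\bf Observation model]\label{asm:obs}
The agents are partitioned into communities $\C_j$. The members of a community share a true hypothesis and a likelihood model. The likelihoods within each model are pairwise distinct and mutually absolutely continuous. The observations are independent across agents and time, and are independent of the graph.\qedsymb
\end{Asm}
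\noindent This assumption is in force throughout. It imposes no moment condition, and the KL divergences may be infinite.

Except in Section~\ref{sec:many}, we take $\Theta=\{\theta_0,\theta_1\}$ and two communities, where $\C_j$ has truth $\theta_j$. We write $j(k)$ for the community of agent $k$, and define
\begin{align}
\bx_{k,i}\triangleq\bmu_{k,i}(\theta_1),\qquad
\bR_{k,i}\triangleq\frac{L_k(\bzeta_{k,i}|\theta_1)}{L_k(\bzeta_{k,i}|\theta_0)},\qquad
B(x,R)\triangleq\frac{Rx}{1-x+Rx}.
\end{align}
The strategy (\ref{eq:bayes})--(\ref{eq:pool}) becomes
\begin{align}\label{eq:rec}
\bx_{k,i}=\sum_{\ell\in\mathcal N}a_{\ell k}B(\bx_{\ell,i-1},\bR_{\ell,i}).
\end{align}

The letters $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on the likelihood models and on a parameter $\eta$ introduced below. Inequalities between vectors are entrywise.

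\section{Truth Learning}\label{sec:truth}

\subsection{Mean Dynamics}

We begin with the average effect of one Bayesian update. If $L_0$ and $L_1$ are the two likelihoods used in $\C_j$, let
\begin{align}
\kappa_j(x)\triangleq x(1-x)\int\frac{(L_1-L_0)^2}{xL_1+(1-x)L_0},\qquad
\Delta_j\triangleq\kappa_j(1/2)=\frac12\int\frac{(L_1-L_0)^2}{L_1+L_0},
\end{align}
with $\kappa_j(0)=\kappa_j(1)=0$. The number $\Delta_j$ is the Le Cam divergence between the likelihoods~\cite{lecam}. Unlike the KL divergence, it is symmetric.

\begin{Lem}[\bf Implicit step-size of Bayes' rule]\label{lem:step}
For $k\in\C_j$ and $x\in(0,1)$,
\begin{align}\label{eq:T}
T_j(x)\triangleq\bE B(x,\bR_{k,i})=\big(1-\kappa_j(x)\big)x+\kappa_j(x)\,j.
\end{align}
The function $\kappa_j$ is continuous and concave on $[0,1]$, lies in $(0,1)$ on the interior, and satisfies
\begin{align}\label{eq:kappa}
2\min\{x,1-x\}\,\Delta_j\le\kappa_j(x)\le2\max\{x,1-x\}\,\Delta_j.
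\end{align}
\end{Lem}
\begin{proof}
Let $L_x=xL_1+(1-x)L_0$. Multiplying $L_1=L_x+(1-x)(L_1-L_0)$ by $L_0=L_x-x(L_1-L_0)$ gives $\int L_0L_1/L_x=1-\kappa_j(x)$. For $j=0$, the mean $T_0(x)$ is $x$ times this integral. For $j=1$, the complement $1-T_1(x)$ is $1-x$ times this integral. This proves (\ref{eq:T}). The integral is positive and convex in $x$. Its integrand is at most $L_0+L_1$, so it tends to $1$ at both endpoints by dominated convergence. Also $\kappa_j>0$ on $(0,1)$, because $L_0\ne L_1$. Finally, (\ref{eq:kappa}) holds for every concave function that vanishes at $0$ and $1$.
\end{proof}

Thus $\kappa_j(x)$ is a step-size toward the agent's own truth. The conditional mean of (\ref{eq:rec}) is given by the monotone map
\begin{align}
[\M(x)]_k\triangleq\sum_{\ell\in\mathcal N}a_{\ell k}T_{j(\ell)}(x_\ell).
\end{align}

\begin{Asm}[\bf Exposure to both communities]\label{asm:exp}
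There is $\eta>0$ such that $\sum_{\ell\in\C_j}a_{\ell k}\ge\eta$ for all $k\in\mathcal N$ and $j\in\{0,1\}$.\qedsymb
\end{Asm}

\begin{Lem}[\bf Interior equilibrium]\label{lem:eq}
Under Assumption~\ref{asm:exp}, the map $\M$ has exactly one fixed point $x^\star$ in $(0,1)^N$. It lies in $[b,1-b]^N$, where $b>0$ depends only on $\eta$ and the likelihoods. For $y\in(0,1)^N$, the inequality $\M(y)\ge y$ implies $x^\star\ge\M(y)$, and $\M(y)\le y$ implies $x^\star\le\M(y)$.
\end{Lem}
\begin{proof}
See Appendix~\ref{apx:eq}.
\end{proof}

\subsection{Steady-State Beliefs}

The mean dynamics do not by themselves determine the long-run behavior. The step-size vanishes near consensus, so rare fluctuations could conceivably carry a finite network there and trap it. The next lemma rules this out. It needs conditions only on a subset $\G$ of the agents, which will matter for sparse graphs.

\begin{Lem}[\bf Uniform lower bound]\label{lem:main}
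Let $\G\subseteq\mathcal N$, $b,\eta,D>0$, $\varepsilon\ge0$, and $y\in[b,1-b]^{\G}$. Suppose that every $k\in\G$ satisfies
\begin{align}\label{eq:cond}
\max_\ell a_{\ell k}\le\frac1D,\qquad
\sum_{\ell\in\G\cap\C_1}a_{\ell k}\ge\eta,\qquad
\sum_{\ell\in\G}a_{\ell k}T_{j(\ell)}(y_\ell)\ge y_k-\varepsilon.
\end{align}
Then, for $k\in\G$, for $s\in(0,1]$ with $\varepsilon\le cs$, and for all $i\ge C(\Lambda+\log(1/s))$,
\begin{align}
\bP(\bx_{k,i}\le y_k-s)\le2e^{-cs^2D}.
\end{align}
If $\varepsilon\le c$ and $D\ge C$, then also $\sup_i\bE[1/\bx_{k,i}]<\infty$. Here the constants may depend on $b$ as well.
\end{Lem}
\begin{proof}
See Appendix~\ref{apx:main}.
\end{proof}

The proof rests on the fact that (\ref{eq:rec}) is a concave recursion when it is written in terms of the odds against a hypothesis. This is true for either hypothesis, so the beliefs can be bounded from both sides.

\begin{Thm}[\bf Beliefs under arithmetic averaging]\label{thm:general}
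Let Assumption~\ref{asm:exp} hold, and let all weights be at most $1/D$. For every agent $k$, every $s\in(0,1]$, and all $i\ge C(\Lambda+\log(1/s))$,
\begin{align}
\bP\big(|\bx_{k,i}-x_k^\star|\ge s\big)\le4e^{-cs^2D}.
\end{align}
If $D\ge C$, then almost surely no belief $\bx_{k,i}$ converges to $0$ or to $1$.
\end{Thm}
\begin{proof}
Apply Lemma~\ref{lem:main} with $\G=\mathcal N$, $y=x^\star$, and $\varepsilon=0$. Then apply it again with the two hypotheses exchanged. The last claim follows from Fatou's lemma, since $1/\bx_{k,i}$ and $1/(1-\bx_{k,i})$ have bounded means.
\end{proof}

\section{Stochastic Block Model}\label{sec:sbm}

We use the directed model of~\cite{source}. Each $\ell$ is a neighbor of each $k$ independently, with a probability $P_{\ell k}$ that depends only on their communities. Agent $k$ gives equal weights to its neighbors. If it has none, we set $a_{kk}=1$. The graph is drawn once, and probabilities now refer to both the graph and the observations.

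\begin{Asm}[\bf Comparable blocks]\label{asm:sbm}
There are $\eta,D>0$ such that every community has at least $\eta N$ members and $\eta D/N\le P_{\ell k}\le D/N$ for all $\ell,k$.\qedsymb
\end{Asm}
\noindent The degree scale $D$ may be anything from a constant to order $N$. For $k\in\C_{j'}$, the nominal weight given to community $j$ is
\begin{align}
\overline a_{jj'}\triangleq\frac{\sum_{\ell\in\C_j}P_{\ell k}}{\sum_{\ell\in\mathcal N}P_{\ell k}}\ge\eta^2.
\end{align}
We write $\alpha_j\triangleq1-\overline a_{jj}$ for the nominal weight that community $j$ gives to outsiders.

\subsection{SBM Network Properties}

In a sparse graph, some agents have atypical neighborhoods and Assumption~\ref{asm:exp} fails. These agents can be set aside. The following lemma holds for any number of communities.

\begin{Lem}[\bf Typical core]\label{lem:core}
Under Assumption~\ref{asm:sbm}, for every $\varepsilon\in(0,1]$ there is a set $\G$, determined by the graph, such that $\bP(k\notin\G)\le(C/\varepsilon)e^{-c\varepsilon^2D}$ for all $k$. Every $k\in\G$ has between $\eta D/2$ and $2D$ neighbors and satisfies
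\begin{align}\label{eq:core}
\sum_{\ell\in\G\cap\C_j}a_{\ell k}\ge\overline a_{j,j(k)}-\varepsilon\qquad\text{for all }j.
\end{align}
\end{Lem}
\begin{proof}
See Appendix~\ref{apx:core}.
\end{proof}

For two communities, Lemma~\ref{lem:eq} applies to the $2\times2$ matrix $[\overline a_{jj'}]$. It yields a unique pair $(\overline x_0,\overline x_1)\in(0,1)^2$ with
\begin{align}\label{eq:fp}
\overline x_0=(1-\alpha_0)T_0(\overline x_0)+\alpha_0T_1(\overline x_1),\qquad
\overline x_1=\alpha_1T_0(\overline x_0)+(1-\alpha_1)T_1(\overline x_1).
\end{align}

\begin{Lem}[\bf Beliefs over the SBM]\label{lem:sbm}
Under Assumption~\ref{asm:sbm}, for $k\in\C_j$, $s\in(0,1]$, and all $i\ge C(\Lambda+\log(1/s))$,
\begin{align}
\bP\big(|\bx_{k,i}-\overline x_j|\ge s\big)\le\frac Cs\,e^{-cs^2D}.
\end{align}
\end{Lem}
\begin{proof}
Take $\G$ from Lemma~\ref{lem:core}, with $\varepsilon\le\eta^2/2$ a small constant multiple of $s$, and condition on the graph. By (\ref{eq:core}) and (\ref{eq:fp}), the vector $y_k=\overline x_{j(k)}$ satisfies (\ref{eq:cond}) with $(D,\eta,\varepsilon)$ replaced by $(\eta D/2,\eta^2/2,2\varepsilon)$. The same is true with the hypotheses exchanged. Apply Lemma~\ref{lem:main} twice and add $\bP(k\notin\G)$.
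\end{proof}

\subsection{Truth Learning}

It remains to locate $\overline x_0$ and $\overline x_1$ relative to $1/2$. We start with the symmetric case, which is the setting of condition (\ref{eq:asl}).

\begin{Thm}[\bf Symmetric communities]\label{thm:sym}
Consider two communities of size $n$, with connection probability $p$ inside and $q$ across, where $0<q<p$. Let all agents use the same pair of likelihoods. Then $\overline x_0<1/2<\overline x_1$, and for every agent $k$ and all $i\ge C\Lambda$,
\begin{align}
\bP\big(\est_{k,i}\ne\theta_k^\star\big)\le Ce^{-cnp}.
\end{align}
The constants depend only on $q/p$ and the likelihoods.
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:threshold}.
\end{proof}

\begin{Rem}
If $np$ is a large constant, the expected fraction of mistaken agents is small at all late times, however large the network. If $np\ge C\log n$, a union bound shows that at any given late time all agents are right with probability tending to one. The constants are not optimized, and they deteriorate as $q/p\to1$.\qedsymb
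\end{Rem}

We now allow different sizes, connection probabilities, and likelihood models. In the notation of~\cite{source}, the sizes are $n_j$, the internal probabilities are $p_j$, and $q_j$ is the probability of a link out of $\C_j$. Thus $\alpha_0=q_1n_1/(p_0n_0+q_1n_1)$ and $\alpha_1=q_0n_0/(q_0n_0+p_1n_1)$. We assume $p_0p_1>q_0q_1$, which is equivalent to $\rho\triangleq1-\alpha_0-\alpha_1>0$. Define
\begin{align}
\xi_j&\triangleq\max\left\{0,\ \frac12-\frac{\rho\Delta_j}{2\alpha_j}\right\},\\
\Gamma_1&\triangleq\alpha_0\Delta_1-2\alpha_1\xi_1\kappa_0(\xi_1),\qquad
\Gamma_0\triangleq\alpha_1\Delta_0-2\alpha_0\xi_0\kappa_1(1-\xi_0).\label{eq:Gamma}
\end{align}

\begin{Thm}[\bf Exact threshold for asymmetric communities]\label{thm:asym}
Let Assumption~\ref{asm:sbm} hold, and let $\rho>0$. For $k\in\C_j$ and all $i\ge C\Lambda$,
\begin{align}
\Gamma_j>0\ &\Longrightarrow\ \bP\big(\est_{k,i}\ne\theta_j\big)\le Ce^{-cD},\\
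\Gamma_j<0\ &\Longrightarrow\ \bP\big(\est_{k,i}=\theta_j\big)\le Ce^{-cD},
\end{align}
where the constants also depend on $|\Gamma_j|$. If $\Gamma_j=0$, then $\overline x_j=1/2$.
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:threshold}.
\end{proof}

\begin{Rem}
Suppose the likelihood model is common, with Le Cam divergence $\Delta$. Then (\ref{eq:kappa}) gives
\begin{align}\label{eq:sandwich}
\alpha_0-4\alpha_1\xi_1(1-\xi_1)\le\frac{\Gamma_1}{\Delta}\le\alpha_0-4\alpha_1\xi_1^2.
\end{align}
Hence $\C_1$ learns its truth whenever $\rho^2\Delta^2>\alpha_1(\alpha_1-\alpha_0)$. On the other hand, if $\alpha_1>\alpha_0$ and $\Delta$ is small enough, it adopts the wrong hypothesis. ASL can therefore still be preferable when the communities are unbalanced and the observations are weak.\qedsymb
\end{Rem}

\begin{Exa}
The two-community simulations in~\cite{source} use Bernoulli likelihoods with parameters $0.1$ and $0.5$. Here $\Delta=4/21$ and $d_1/d_0\approx1.39$. For $p/q=8$, the solution of (\ref{eq:fp}) is approximately $(0.28,0.66)$. For $p/q=4/3$, no step-size satisfies (\ref{eq:asl}). The solution of (\ref{eq:fp}) is then approximately $(0.48,0.51)$, so both communities remain on the correct side.
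\end{Exa}

\subsection{Multiple Communities and Hypotheses}\label{sec:many}

Now let the numbers of communities and hypotheses be arbitrary. Fix a community $\C_j$ with truth $\theta$ and likelihoods $\{L_{\theta'}\}_{\theta'\in\Theta}$. For a probability vector $\nu$ on $\Theta\setminus\{\theta\}$, write $L_\nu=\sum_{\theta'\neq\theta}\nu(\theta')L_{\theta'}$. We extend the definition of $\Delta_j$ by
\begin{align}
\Delta_j\triangleq\min_\nu\frac12\int\frac{(L_\theta-L_\nu)^2}{L_\theta+L_\nu}.
\end{align}

\begin{Thm}[\bf Learning regardless of outsiders]\label{thm:many}
Let Assumption~\ref{asm:sbm} hold, and suppose that
\begin{align}\label{eq:many}
(1-\alpha_j)(1+\Delta_j)>1.
\end{align}
Then $\bP(\bmu_{k,i}(\theta)\le1/2)\le Ce^{-cD}$ for $k\in\C_j$ and all $i\ge C\Lambda$, with constants that also depend on $\alpha_j$. This remains true if the agents outside $\C_j$ announce arbitrary beliefs that do not depend on future observations.
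\end{Thm}
\begin{proof}
See Appendix~\ref{apx:many}.
\end{proof}

\begin{Rem}
The threshold in (\ref{eq:many}) cannot be lowered without information about the other communities. Indeed, with two hypotheses and $(1-\alpha_1)(1+\Delta_1)<1$, the number $\xi_1$ has a positive limit as $\alpha_0\to0$. Hence $\Gamma_1<0$ for small $\alpha_0$.\qedsymb
\end{Rem}

\section{Other Pooling Rules}\label{sec:unique}

We finally ask which other strategies share the property in Theorem~\ref{thm:sym}. Let $I$ be an interval containing $0$, and let $H:I\times(0,\infty)\to I$ be nondecreasing in its first argument. Consider the recursion
\begin{align}\label{eq:H}
\bz_{k,i}=\sum_{\ell\in\mathcal N}a_{\ell k}H(\bz_{\ell,i-1},\bR_{\ell,i}),\qquad z_{k,0}=0,
\end{align}
where agent $k$ selects $\theta_1$ if $\bz_{k,i}>0$ and $\theta_0$ if $\bz_{k,i}<0$. ASL with uniform initial beliefs is the case $H(z,R)=(1-\delta)z+\delta\log R$.

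A \emph{quasi-arithmetic} pooling rule keeps the Bayesian step (\ref{eq:bayes}) and replaces (\ref{eq:pool}) by $f(\bmu_{k,i}(\theta_1))=\sum_\ell a_{\ell k}f(\bpsi_{\ell,i}(\theta_1))$. Here $f$ is continuous and strictly increasing on $(0,1)$, with $f(1/2)=0$. This is the case $H(z,R)=f(B(f^{-1}(z),R))$. Geometric pooling corresponds to $f(x)=\log\frac{x}{1-x}$.

\begin{Thm}[\bf Uniqueness of arithmetic averaging]\label{thm:unique}
Consider (\ref{eq:H}) on the symmetric SBM with fixed $p>q>0$ and a common likelihood model on a finite alphabet. Let $h_j$ be the mean of $H(0,\bR)$ under $\theta_j$.
\begin{enumerate}
\item[(a)] Suppose that $ph_0+qh_1$ and $qh_0+ph_1$ are both positive or both negative. Then, for some $c>0$ and all large $n$, with probability at least $1-e^{-cn}$ all agents select the same hypothesis at all times $1\le i\le e^{cn}$.
\item[(b)] Unless $H(0,R)$ is a constant multiple of $(R-1)/(R+1)$ on $R\ne1$, there are Bernoulli likelihoods and probabilities $p>q>0$ to which (a) applies.
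\end{enumerate}
In particular, arithmetic averaging is the only quasi-arithmetic rule that satisfies the error bound of Theorem~\ref{thm:sym} for all likelihoods and all $p>q>0$.
\end{Thm}
\begin{proof}
See Appendix~\ref{apx:unique}.
\end{proof}

\begin{Rem}
For ASL we have $h_0=-\delta d_0$ and $h_1=\delta d_1$. If $\max\{d_0/d_1,d_1/d_0\}>p/q$, part (a) shows that an entire community decides wrongly for every $\delta$, on graphs where Theorem~\ref{thm:sym} guarantees success. Note that part (b) constrains only the message of an undecided agent. It does not exclude rules that average posteriors arithmetically but discount the prior.\qedsymb
\end{Rem}

\section{Conclusions}

With a single truth, the choice between arithmetic and geometric pooling affects only the speed of learning. With several truths, it determines what is learned. Arithmetic pooling sustains disagreement and lets symmetric communities find their own truths without any tuning, which no other quasi-arithmetic rule does for all likelihoods. For two communities, the sign of $\Gamma_j$ decides the outcome at large degrees. For three or more hypotheses we have obtained only a sufficient condition, and the exact threshold remains open.

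\appendices

\section{Proof of Lemma~\ref{lem:eq}}\label{apx:eq}

For $b\le1/2$, relations (\ref{eq:T}) and (\ref{eq:kappa}) give
\begin{align}
[\M(b\mathbf 1)]_k-b\ge\eta\kappa_1(b)(1-b)-b\kappa_0(b)\ge b\big(\eta\Delta_1-\kappa_0(b)\big),
\end{align}
which is positive for small $b$. Exchanging the hypotheses gives $\M((1-b)\mathbf 1)\le(1-b)\mathbf 1$ for small $b$. The continuous monotone map $\M$ therefore sends $[b,1-b]^N$ into itself, and it has a fixed point $x^\star$ there.

For $t\ge0$, let $w=e^t-1$ and define the map that lowers the log-odds by $t$:
\begin{align}\label{eq:phi}
\phi_t(u)\triangleq B(u,e^{-t})=\frac{u}{1+w(1-u)},\qquad u\in[0,1].
\end{align}
It commutes with $B(\cdot,R)$, since both maps multiply the odds by a constant. Moreover,
\begin{align}\label{eq:phider}
\phi_t'(u)=\frac{1+w}{(1+w(1-u))^2},\qquad\phi_t''(u)=\frac{2w(1+w)}{(1+w(1-u))^3}.
\end{align}
For $t>0$ it is strictly convex. The likelihood ratios are not constant, so Jensen's inequality gives $T_j(\phi_t(u))>\phi_t(T_j(u))$ on $(0,1)$. A second use of convexity gives $\M(\phi_t(y))>\phi_t(\M(y))$ in every entry, for all $y\in(0,1)^N$.

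Suppose that $\M(y)\ge y$ but $y\not\le x^\star$. Let $t>0$ be the least number with $\phi_t(y)\le x^\star$, so that equality holds in some entry. This contradicts
\begin{align}
x^\star=\M(x^\star)\ge\M(\phi_t(y))>\phi_t(\M(y))\ge\phi_t(y).
\end{align}
Hence $y\le x^\star$, and $\M(y)\le x^\star$ by monotonicity. The reverse statement follows by exchanging the hypotheses. Applying both to any interior fixed point proves uniqueness.

\section{Proof of Lemma~\ref{lem:main}}\label{apx:main}

We use the bounded differences inequality~\cite[Thm.~6.2 and its proof]{blm}. Suppose that a function $\boldsymbol Z$ of independent variables changes by at most $c_\ell$ when the $\ell$-th variable is altered. Then, for $r,u>0$,
\begin{align}\label{eq:bd}
\bE e^{r(\boldsymbol Z-\bE\boldsymbol Z)}\le e^{r^2\sum_\ell c_\ell^2/8},\qquad
\bP(\boldsymbol Z\le\bE\boldsymbol Z-u)\le e^{-2u^2/\sum_\ell c_\ell^2}.
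\end{align}

Write $\|\boldsymbol Z\|_r=(\bE|\boldsymbol Z|^r)^{1/r}$. Introduce the odds $\bv_{k,i}\triangleq1/\bx_{k,i}-1$ and $\overline v_k\triangleq1/y_k-1$. Dropping the agents outside $\G$ from (\ref{eq:rec}) gives, for $k\in\G$,
\begin{align}\label{eq:F}
\bv_{k,i}\le F_k(\bv_{i-1},\bR_i),\qquad
F_k(v,R)\triangleq\Bigg(\sum_{\ell\in\G}\frac{a_{\ell k}}{1+v_\ell/R_\ell}\Bigg)^{-1}-1.
\end{align}
A weighted harmonic mean is concave. Hence $F_k(\cdot,R)$ is nonnegative, nondecreasing, and concave on $[0,\infty)^{\G}$. In particular,
\begin{align}\label{eq:subhom}
F_k(\lambda v,R)\le\lambda F_k(v,R),\qquad\lambda\ge1.
\end{align}

In Steps 1 and 2 we find constants $\gamma\in(0,1)$, $c_0$, and $C_0$ such that, for $t\ge0$ and $1\le r\le c_0D$,
\begin{align}\label{eq:onestep}
\|F_k(e^t\overline v,\bR_i)\|_r\le\overline v_k\exp\big(t-\gamma\min\{t,1\}+\beta\big),\qquad\beta\triangleq C_0\Big(\varepsilon+\frac rD\Big).
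\end{align}
By (\ref{eq:subhom}), it suffices to treat $t\in[0,1]$. Let $g(u)\triangleq\log(1/u-1)$ and, with $\phi_t$ from (\ref{eq:phi}), let
\begin{align}
\boldsymbol Y_\ell\triangleq B(\phi_t(y_\ell),\bR_{\ell,i}),\qquad\bS\triangleq\sum_{\ell\in\G}a_{\ell k}\boldsymbol Y_\ell,\qquad m\triangleq\bE\bS.
\end{align}
Then $F_k(e^t\overline v,\bR_i)=e^{g(\bS)}$. The likelihoods will enter the constants only through lower bounds on the positive numbers
\begin{align}\label{eq:consts}
\sigma^2\triangleq\min_{u\in[b,1-b]}\Var\,B(u,\bR_{\ell,i})\quad(\ell\in\C_1),\qquad
b_1\triangleq\min\{\eta b/e,\ 1-T_1(1-b)\}.
\end{align}
Since $u/e\le\phi_t(u)\le u$ and $T_0(u)\le u\le T_1(u)$, both $m$ and $\phi_t(y_k)$ lie in $[b_1,1-b_1]$.

\emph{Step 1: Contraction of the mean.} Draw an index $\ell$ with probability $a_{\ell k}$, independently of the observations. Set $\boldsymbol U=B(y_\ell,\bR_{\ell,i})$ if $\ell\in\G$, and $\boldsymbol U=0$ otherwise. Then $m=\bE\phi_t(\boldsymbol U)$. By (\ref{eq:cond}) and the law of total variance, $\bE\boldsymbol U\ge y_k-\varepsilon$ and $\Var\,\boldsymbol U\ge\eta\sigma^2$. By (\ref{eq:phider}), we have $0<\phi_t'\le e$ and $\phi_t''\ge2t/e^2$ on $[0,1]$. Therefore
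\begin{align}
m\ge\phi_t(\bE\boldsymbol U)+\frac t{e^2}\Var\,\boldsymbol U\ge\phi_t(y_k)-e\varepsilon+\frac{\eta\sigma^2}{e^2}\,t.
\end{align}
We have $g(\phi_t(y_k))=g(y_k)+t$, and $-2/b_1\le g'\le-4$ on $[b_1,1-b_1]$. The mean value theorem gives
\begin{align}\label{eq:mean}
g(m)\le g(y_k)+(1-\gamma)t+C\varepsilon,\qquad\gamma\triangleq4\eta\sigma^2/e^2.
\end{align}

\emph{Step 2: Fluctuations.} On $[b_1/2,1)$ we have $g''(u)=u^{-2}-(1-u)^{-2}\le4/b_1^2$. On that interval, therefore,
\begin{align}
g(u)\le\widetilde g(u)\triangleq g(m)+g'(m)(u-m)+2(u-m)^2/b_1^2.
\end{align}
Since $\sum_\ell a_{\ell k}^2\le1/D$, we have $\bE\widetilde g(\bS)\le g(m)+C/D$. The function $\widetilde g$ is $C$-Lipschitz on $[0,1]$, so (\ref{eq:bd}) applies with $c_\ell=Ca_{\ell k}$. For $r\ge1$ it yields
\begin{align}\label{eq:bulk}
\bE\big[e^{rg(\bS)};\,\bS\ge b_1/2\big]\le\bE e^{r\widetilde g(\bS)}\le e^{rg(m)+Cr^2/D}.
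\end{align}

The event $\{\bS<b_1/2\}$ has probability at most $e^{-b_1^2D/2}$, again by (\ref{eq:bd}). To control $\bS$ on this event, we use the agents in $\G_1\triangleq\G\cap\C_1$. They satisfy $\bE[1/\bR_{\ell,i}]=1$, and hence $\bE[1/\boldsymbol Y_\ell]=1/\phi_t(y_\ell)\le e/b$. Let $\omega=\sum_{\ell\in\G_1}a_{\ell k}\ge\eta$. The arithmetic--geometric mean inequality gives $\bS\ge\omega\prod_{\ell\in\G_1}\boldsymbol Y_\ell^{a_{\ell k}/\omega}$. If $r\le\eta D/2$, each exponent $2ra_{\ell k}/\omega$ is at most $1$. By independence and Jensen's inequality,
\begin{align}
\bE\bS^{-2r}\le\eta^{-2r}\prod_{\ell\in\G_1}\big(\bE\boldsymbol Y_\ell^{-1}\big)^{2ra_{\ell k}/\omega}\le\Big(\frac e{\eta b}\Big)^{2r}\le b_1^{-2r}.
\end{align}
Now $e^{g(\bS)}\le1/\bS$ and $e^{g(m)}\ge b_1$. For $r\le c_0D$ with $c_0$ small, the Cauchy--Schwarz inequality gives
\begin{align}\label{eq:tail}
\bE\big[e^{rg(\bS)};\,\bS<b_1/2\big]\le e^{rg(m)}b_1^{-2r}e^{-b_1^2D/4}\le e^{rg(m)}e^{-b_1^2D/8}\le e^{rg(m)}\frac CD.
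\end{align}
Adding (\ref{eq:bulk}) and (\ref{eq:tail}) shows that $\log\|e^{g(\bS)}\|_r\le g(m)+Cr/D$. Together with (\ref{eq:mean}), this proves (\ref{eq:onestep}).

\emph{Step 3: Propagation in time.} Define
\begin{align}\label{eq:t}
t_0\triangleq\Lambda+\log(1/b),\qquad t_i\triangleq t_{i-1}-\gamma\min\{t_{i-1},1\}+\beta.
\end{align}
We claim that
\begin{align}\label{eq:moment}
\|\bv_{k,i}\|_r\le e^{t_i}\overline v_k\qquad\text{for all }k\in\G,\ i\ge0.
\end{align}
This holds for $i=0$, because $\overline v_k\ge b$. Assume it at time $i-1$, and put $v^\circ=e^{t_{i-1}}\overline v$. For fixed $R$, the concave function $F_k(\cdot,R)$ lies below its tangent plane at $v^\circ$:
\begin{align}
F_k(v,R)\le\pi_0(R)+\sum_{\ell\in\G}\pi_\ell(R)v_\ell,\qquad\text{with equality at }v=v^\circ.
\end{align}
The slopes are nonnegative by monotonicity, and $\pi_0(R)\ge F_k(0,R)\ge0$. Minkowski's inequality thus gives $\|F_k(\bv_{i-1},R)\|_r\le F_k(v^\circ,R)$, whatever the dependence among the entries of $\bv_{i-1}$. Since $\bR_i$ is independent of $\bv_{i-1}$, it follows from (\ref{eq:F}) that $\|\bv_{k,i}\|_r\le\|F_k(v^\circ,\bR_i)\|_r$. Inequality (\ref{eq:onestep}) completes the induction.

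\emph{Step 4: Choice of the moment.} Let $c_1=\min\{c_0,\gamma/(8C_0)\}$. Assume $\varepsilon\le c_1s$, and take $r=c_1sD$. We prove the bound $2e^{-rs/2}$. It is trivial if $r<1$, so let $r\ge1$.

We have $\beta\le\gamma s/4$. While $t_i>1$, the sequence (\ref{eq:t}) decreases by at least $3\gamma/4$ per step. Once it is in $[0,1]$ it stays there, and $t_{i+1}-s/4\le(1-\gamma)(t_i-s/4)$. Hence $t_i\le s/2$ for all $i\ge C(\Lambda+\log(1/s))$. The event $\bx_{k,i}\le y_k-s$ implies $\bv_{k,i}\ge e^s\overline v_k$, because $g'\le-4$. By (\ref{eq:moment}) and Markov's inequality, its probability is at most $e^{-rs/2}=e^{-c_1s^2D/2}$.

Finally, if $\varepsilon\le c_1$ and $D\ge1/c_1$, take $s=1$. Then $r\ge1$ and $t_i$ is bounded, so (\ref{eq:moment}) gives $\sup_i\bE\bv_{k,i}<\infty$.

\section{Proof of Lemma~\ref{lem:core}}\label{apx:core}

Let $J\le1/\eta$ be the number of communities, and let $\tau=\eta^2\varepsilon/4$. Let $\mathcal B_0$ be the set of agents whose number of neighbors in some community differs from its mean by more than $\tau D$. These means are at most $D$, so the Chernoff bound gives
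\begin{align}
\bP(k\in\mathcal B_0)\le\pi\triangleq2Je^{-\tau^2D/3}.
\end{align}
Starting from $\mathcal B_0$, add one at a time any agent with at least $\tau D$ neighbors in the current set. The final set $\mathcal B$ does not depend on the order of the additions. We let $\G=\mathcal N\setminus\mathcal B$.

Fix $k\in\G$. Let $u_j$ be its expected number of neighbors in $\C_j$, and let $u=\sum_ju_j\in[\eta D,D]$. Its degree is within $J\tau D\le\eta D/4$ of $u$, which proves the degree bounds. Its weight on $\G\cap\C_j$ is at least
\begin{align}
\frac{u_j-2\tau D}{u+J\tau D}\ge\frac{u_j}u-\frac{(J+2)\tau D}u\ge\overline a_{j,j(k)}-\varepsilon.
\end{align}

It remains to bound $\bP(k\in\mathcal B)$. We may assume $\tau D\ge2$, since otherwise the bound is trivial for large $C$. Let $\omega=\tau/(2e^2)$. Let $\mathcal E$ be the event that every set of $m$ agents, with $1\le m\le\omega N$, spans fewer than $\tau Dm/2$ edges. The number of edges in such a set is a sum of independent indicators with mean at most $M=m^2D/N$. It is therefore at least $h$ with probability at most $(eM/h)^h$. Consequently,
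\begin{align}
\bP(\mathcal E^c)\le\sum_{1\le m\le\omega N}\left[\frac{eN}m\Big(\frac m{e\omega N}\Big)^{\tau D/2}\right]^m.
\end{align}
Each bracket is at most $z\triangleq(e/\omega)e^{-\tau D/2}$. Hence $\bP(\mathcal E^c)\le2z$, by summing the series if $z\le1/2$ and trivially otherwise.

Suppose that $\mathcal E$ holds and $|\mathcal B_0|\le\omega N/2$. We claim that $|\mathcal B|\le2|\mathcal B_0|$. This is clear if $\mathcal B_0$ is empty. Otherwise, after $|\mathcal B_0|$ additions, the current set would have $m=2|\mathcal B_0|$ agents and would span at least $\tau Dm/2$ edges, contradicting $\mathcal E$. Using Markov's inequality for $|\mathcal B_0|$, we get
\begin{align}
\bE|\mathcal B|/N\le2\pi+2\pi/\omega+2z\le(C/\varepsilon)e^{-c\varepsilon^2D}.
\end{align}
The members of a community are exchangeable, so $\bP(k\in\mathcal B)\le\bE|\mathcal B|/(\eta N)$.

\section{Proofs of Theorems~\ref{thm:sym} and~\ref{thm:asym}}\label{apx:threshold}

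We first prove Theorem~\ref{thm:asym}. By exchanging the hypotheses, it suffices to treat $j=1$. Let $\M$ be the two-dimensional map on the right-hand sides of (\ref{eq:fp}), and recall that $T_1(1/2)=(1+\Delta_1)/2$.

Suppose that $\xi_1>0$. From (\ref{eq:T}), (\ref{eq:Gamma}), and $\rho+\alpha_0=1-\alpha_1$,
\begin{align}
T_0(\xi_1)=\xi_1-\xi_1\kappa_0(\xi_1)=\frac12-\frac{(1-\alpha_1)\Delta_1}{2\alpha_1}+\frac{\Gamma_1}{2\alpha_1}.
\end{align}
Take the test point $y=(\xi_1,1/2)$. Using $(1-\alpha_0)(1-\alpha_1)-\alpha_0\alpha_1=\rho$, we obtain
\begin{align}
\M(y)=y+\frac{\Gamma_1}2\left(\frac{1-\alpha_0}{\alpha_1},\ 1\right).
\end{align}
Both entries of $\M(y)-y$ have the sign of $\Gamma_1$. Lemma~\ref{lem:eq} then gives
\begin{align}\label{eq:margin}
\overline x_1\ge\frac{1+\Gamma_1}2\ \text{ if }\Gamma_1\ge0,\qquad
\overline x_1\le\frac{1+\Gamma_1}2\ \text{ if }\Gamma_1\le0.
\end{align}

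Suppose instead that $\xi_1=0$. Then $\alpha_1\le\rho\Delta_1$ and $\Gamma_1=\alpha_0\Delta_1>0$. Take $y=(\alpha_0/2,1/2)$. The first entry of $\M(y)$ is at least $\alpha_0T_1(1/2)\ge\alpha_0/2$. The second is at least
\begin{align}
\frac{(1-\alpha_1)(1+\Delta_1)}2\ge\frac{1+(1-\alpha_1-\rho)\Delta_1}2=\frac{1+\Gamma_1}2.
\end{align}
Thus (\ref{eq:margin}) holds in this case too. Theorem~\ref{thm:asym} follows from (\ref{eq:margin}) and Lemma~\ref{lem:sbm} with $s=|\Gamma_1|/2$.

In the setting of Theorem~\ref{thm:sym}, Assumption~\ref{asm:sbm} holds with $D=2np$ and $\eta=\min\{1/2,q/p\}$. Also $\alpha_0=\alpha_1=\alpha\triangleq q/(p+q)$, $\rho>0$, and $\kappa_0=\kappa_1$. Since $\xi_j<1/2$, the upper bound in (\ref{eq:kappa}) gives
\begin{align}
\Gamma_j\ge\alpha\Delta\big(1-4\xi_j(1-\xi_j)\big)=\alpha\Delta(1-2\xi_j)^2>0,\qquad j\in\{0,1\}.
\end{align}
These numbers depend only on $q/p$ and the likelihoods. Theorem~\ref{thm:sym} now follows from (\ref{eq:margin}), its counterpart for $j=0$, and Theorem~\ref{thm:asym}.

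\section{Proof of Theorem~\ref{thm:many}}\label{apx:many}

Let $y=(1-\alpha_j)(1+\Delta_j)/2\in(1/2,1)$, $b=1-y$, and $s=y-1/2$. Let $\G$ be the intersection of $\C_j$ with the core of Lemma~\ref{lem:core}, for a small constant $\varepsilon$, and condition on the graph. Put $\bx_{k,i}=\bmu_{k,i}(\theta)$. By induction, the beliefs of the agents in $\G$ are strictly positive.

For $\ell\in\G$, let $\boldsymbol\nu_\ell$ be the belief $\bmu_{\ell,i-1}$ conditioned on $\Theta\setminus\{\theta\}$. Then
\begin{align}
\bpsi_{\ell,i}(\theta)=B(\bx_{\ell,i-1},\bR_{\ell,i}),\qquad
\bR_{\ell,i}\triangleq\frac{L_\theta(\bzeta_{\ell,i})}{L_{\boldsymbol\nu_\ell}(\bzeta_{\ell,i})}.
\end{align}
Hence (\ref{eq:F}) holds, whatever the other agents announce. Given the past, these ratios are independent. Each has the law of the ratio of an agent in $\C_1$ in the binary model $(L_0,L_1)=(L_{\boldsymbol\nu_\ell},L_\theta)$. The mean update $T_\nu$ of such a model satisfies $T_\nu(y)\ge T_\nu(1/2)\ge(1+\Delta_j)/2$. For $k\in\G$, therefore,
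\begin{align}
\sum_{\ell\in\G}a_{\ell k}T_{\boldsymbol\nu_\ell}(y)\ge(1-\alpha_j-\varepsilon)\frac{1+\Delta_j}2\ge y-\varepsilon.
\end{align}
Thus (\ref{eq:cond}) holds conditionally on the past for the constant vector $y\mathbf 1$, with $(D,\eta)$ replaced by $(\eta D/2,\eta^2/2)$.

The numbers in (\ref{eq:consts}) are continuous in $\nu$, by dominated convergence. They are positive, because $\Delta_j>0$ and the likelihoods are mutually absolutely continuous. By compactness they are bounded below uniformly in $\nu$. Steps 1 and 2 of Appendix~\ref{apx:main} do not require identically distributed ratios, so they give (\ref{eq:onestep}) conditionally on the past, with deterministic constants.

Only Step 3 changes, because $\bR_i$ now depends on the past. Assume (\ref{eq:moment}) at time $i-1$, and let $v^\circ=e^{t_{i-1}}\overline v$. Let $\boldsymbol W$ be the maximum of $1$ and the ratios $\bv_{\ell,i-1}/v_\ell^\circ$ over the neighbors $\ell\in\G$ of $k$. There are at most $2D$ of them, so $\bE\boldsymbol W^r\le1+2D$. Monotonicity and (\ref{eq:subhom}) give $\bv_{k,i}\le\boldsymbol WF_k(v^\circ,\bR_i)$, where $\boldsymbol W$ is determined by the past. Conditioning on the past, we obtain (\ref{eq:moment}) with $\beta$ replaced in (\ref{eq:t}) by
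\begin{align}
\beta'=C_0\Big(\varepsilon+\frac rD\Big)+\frac{\log(1+2D)}r.
\end{align}
Choose $\varepsilon$ and $r/D$ to be small constants. For all large $D$ we then have $r\ge1$ and $\beta'\le\gamma s/4$. Step 4 gives $\bP(\bx_{k,i}\le1/2)\le e^{-rs/2}$ for $k\in\G$ and $i\ge C\Lambda$. Adding $\bP(k\notin\G)$ proves the theorem for large $D$. The remaining values of $D$ are covered by enlarging $C$.

\section{Proof of Theorem~\ref{thm:unique}}\label{apx:unique}

(a) Suppose that both numbers are positive; the other case is symmetric. Let $\boldsymbol E_{\ell k}$ indicate that $\ell$ is a neighbor of $k$. For fixed $k$ and $i$, the sum $\sum_\ell\boldsymbol E_{\ell k}H(0,\bR_{\ell,i})$ has $2n$ independent bounded terms. Its mean is $n(ph_0+qh_1)$ or $n(qh_0+ph_1)$. By (\ref{eq:bd}), it is positive except with probability $e^{-3cn}$, for some $c>0$. For large $n$, with probability at least $1-e^{-cn}$, it is therefore positive for all $k$ and all $i\le e^{cn}$. On this event, $\bz_{i-1}\ge0$ implies
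\begin{align}
\bz_{k,i}\ge\sum_\ell a_{\ell k}H(0,\bR_{\ell,i})>0\qquad\text{for all }k.
\end{align}
The claim follows by induction from $z_0=0$.

(b) Let $\lambda(R)=H(0,R)(R+1)/(R-1)$ for $R\ne1$. If $\lambda$ is not constant, there are $R_-<1<R_+$ with $\lambda(R_-)\ne\lambda(R_+)$. Define Bernoulli likelihoods by
\begin{align}
L_0(1)=\frac{1-R_-}{R_+-R_-},\qquad L_1(1)=R_+L_0(1).
\end{align}
Their ratio $R(\zeta)$ equals $R_+$ at $\zeta=1$ and $R_-$ at $\zeta=0$. Since $(L_0+L_1)\frac{R-1}{R+1}=L_1-L_0$,
\begin{align}
h_0+h_1=\sum_{\zeta\in\{0,1\}}\big(L_1(\zeta)-L_0(\zeta)\big)\lambda(R(\zeta))=\big(L_1(1)-L_0(1)\big)\big(\lambda(R_+)-\lambda(R_-)\big)\ne0.
\end{align}
If $q<p$ is close enough to $p$, both numbers in (a) have the sign of $h_0+h_1$.

For a quasi-arithmetic rule, put $x=R/(1+R)$. Then $H(0,R)=f(x)$ and $(R-1)/(R+1)=2x-1$. The exceptional case in (b) is thus $f(x)=\lambda\cdot(2x-1)$ for a constant $\lambda$, which is arithmetic averaging. In every other case, (a) shows that one community is wrong with probability tending to one at each fixed time $i\ge1$. This is incompatible with the error bound of Theorem~\ref{thm:sym}.

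\end{document}
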